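# A Short Proof of the Goldenshluger–Zeevi Theorem on Optimal Stopping with Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stopping a sequence of non-negative, integrable i.i.d. random variables with an unknown continuous distribution. Goldenshluger and Zeevi showed that a suitably tuned rank-based rule has vanishing relative regret in the Gumbel and reverse-Weibull domains of attraction, whereas no rule does in the Fréchet domain. We give a short proof of this theorem from elementary finite-sample inequalities for quantiles. The Fréchet assertion is proved for tail index $\alpha>1$, and we show that it is false for integrable distributions with $\alpha=1$. The same inequalities give their upper bounds on the regret rate, over classes whose tail conditions hold on a common range, and their distribution-wise lower bounds, with a constant that must depend on $\alpha$ in the reverse-Weibull case.

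**Keywords:** optimal stopping, secretary problems, relative ranks, extreme-value distributions, relative regret.

## 1 Introduction

**Background and problem formulation.** Let $X_1,\dots,X_n$ be independent, non-negative and integrable, with a common continuous distribution function $G$, and let $X_{(n)}$ be their maximum. Write $\mathscr T(\mathscr X)$ for the set of stopping times $\tau\in\{1,\dots,n\}$ of this sequence. The *relative regret* of $\tau$ is

$$\mathcal R_n[\tau;G]:=\frac{\mathrm E_G[X_{(n)}-X_\tau]}{\mathrm E_G X_{(n)}} .$$

The question is whether this quantity can be driven to zero by a rule that sees only the relative ranks of the observations.

For known $G$, Kennedy & Kertz (1991) determined the asymptotics of the optimal reward by analysing the dynamic programming recursion in each extreme-value domain of attraction; see also Livanos & Mehta (2024). Their results show in particular that the regret stays positive in the Fréchet domain with index $\alpha>1$. For unknown $G$ in certain parametric families, Kim, Grebennikova & Perchet (2026) attain the full-information limits.

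The nonparametric problem was treated by Goldenshluger & Zeevi (2022), cited below as [GZ]. Our statement numbers and comments refer to their preprint of March 11, 2019. They use the rule of Gusein-Zade (1966), which maximizes the probability of stopping at one of the $k$ largest observations. Their main result, Theorem 1, says that a suitable $k=k_n\to\infty$ gives vanishing regret in the Gumbel and reverse-Weibull domains, and that no rule achieves this in the Fréchet domain. Their Theorems 2–4 concern rates.

**Main contributions.** We reprove Theorem 1 of [GZ] for the same rule and with no added regularity. The only result imported into the proof is the textbook limit of $U(2t)/U(t)$, where $U$ is the tail quantile function. We retain from [GZ] the idea of balancing a rank error against a quantile gap at the level $U(n/2k)$. The rest changes as follows.

1. The probability of missing the top $k$ is bounded by counting, with one union bound. This replaces the analysis of conditional ranks and the hypergeometric Bernstein inequality.

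2. The reward is bounded below by a quantile, using Markov's inequality, and $n$ is sent to infinity before $k$. This removes the independence of ranks and order statistics, the lower estimate of $\mathrm E_GX_{(n)}$, the representation of slowly varying functions, and the theorem of Bojanic & Seneta (1971).

3. The impossibility result follows by looking at the decision taken at time $\lfloor n/2\rfloor$. This replaces the best-choice bound of Gilbert & Mosteller (1966) and the joint limit law of the two largest observations. No dynamic programming is involved.

Theorems 2–4 of [GZ] then take a few lines each. Three statements of the preprint need qualification. The Fréchet assertion requires $\alpha>1$ (Proposition 4). Uniform rates require a common range for the tail conditions (Remark 2). The reverse-Weibull constant in Theorem 4 cannot be absolute (Remark 3). We do not treat the minimax Corollary 1 or the numerical method of [GZ].

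**Organization of the paper.** Section 2 introduces the rule and the finite-sample inequalities. Section 3 states the theorems, numbered as in [GZ]. All proofs are in Section 4.

**Notation and conventions.** The relative and absolute ranks of $X_t$ are

$$R_t:=\#\{j\le t: X_j\ge X_t\},\qquad A_t:=\#\{j\le n: X_j\ge X_t\}.$$

The stopping times of $R_1,\dots,R_n$ form the set $\mathscr T(\mathscr R)$. We drop the subscript $G$ from probabilities that involve only ranks. For $t>1$ let

$$U(t):=\inf\{x:1-G(x)\le 1/t\}.$$

The function $U$ is positive and non-decreasing, and continuity of $G$ gives $\mathrm P_G\{X_1>U(t)\}=1/t$. Finally, put

$$V(n):=\sum_{j\ge1}2^{-j}\,U(2^jn).$$

This is a weighted average of quantiles, and $V(n)\ge U(n)$.

## 2 The Stopping Rule

For $1\le k\le n$, let $\tau_k^*$ be any maximizer of $\mathrm P\{A_\tau\le k\}$ over $\tau\in\mathscr T(\mathscr R)$. Nothing about its structure will be needed.

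**Proposition 1** *For $n\ge4$ and $1\le k\le n$,*

$$\mathrm P\{A_{\tau_k^*}>k\}\le 2e^{-k/20}. \tag{1}$$

The next statement compares both the reward and the benchmark with quantiles.

**Proposition 2** *For $n\ge4$ and $1\le k<n/2$,*

$$\mathrm E_GX_{\tau_k^*}\ge\big(1-3e^{-k/20}\big)\,U(n/2k). \tag{2}$$

*For $n\ge2$,*

$$\mathrm E_GX_{(n)}\le\int_0^1U(n/y)\,\mathrm dy\le V(n). \tag{3}$$

Since $U(n/2k)\le V(n)$, these two bounds give, for $n\ge4$ and $k<n/2$,

$$\mathcal R_n[\tau_k^*;G]\le 1-\frac{U(n/2k)}{V(n)}+3e^{-k/20}. \tag{4}$$

The last inequality applies to all rules, including those that know $G$.

**Proposition 3** *For $n\ge2$ and every $\tau\in\mathscr T(\mathscr X)$,*

$$\mathcal R_n[\tau;G]\ge\frac{\min\{U(2n)-U(n),\;U(8n)-U(4n)\}}{272\,V(n)}. \tag{5}$$

**Remark 1**

(i) Exponential decay in $k$, in the limit $n\to\infty$, is due to Frank & Samuels (1980), and [GZ] obtain the finite-sample bound $11e^{-k/24}$. To prove (1) we take a threshold from an initial sample. This is a standard device in secretary problems; see Kleinberg (2005) and Gupta & Singla (2020). The comparison rule belongs to the family studied by Bajnok & Semov (2015), and Dietz et al. (2011) analyse closely related rules.

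(ii) The idea behind (5) is that a rule can be trapped halfway through the sequence. Esfandiari et al. (2019, Theorem 6) use this idea to bound the probability of selecting one of the $k$ best. Here it is applied to the expected regret.

## 3 Main Results

**Extreme value distributions.** Let $\mathcal D(\Phi_\alpha)$, $\mathcal D(\Lambda)$ and $\mathcal D(\Psi_\alpha)$ be the Fréchet, Gumbel and reverse-Weibull domains of attraction. We use the following classical facts; see de Haan & Ferreira (2006, Sections 1.1–1.2, in particular Lemma 1.2.9 and Corollary 1.2.10). The limits are taken as $t\to\infty$, for each $x>0$.

- **(F1)** If $G\in\mathcal D(\Phi_\alpha)$, then $U(tx)/U(t)\to x^{1/\alpha}$.
- **(F2)** If $G\in\mathcal D(\Lambda)$, then $U(tx)/U(t)\to1$ and $[U(tx)-U(t)]/a(t)\to\ln x$, where $a(t):=t\int_{U(t)}^\infty[1-G(z)]\,\mathrm dz$.
- **(F3)** If $G\in\mathcal D(\Psi_\alpha)$, then $U(\infty)<\infty$ and $[U(\infty)-U(tx)]/[U(\infty)-U(t)]\to x^{-1/\alpha}$.

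For Theorem 1 we need only the consequence

$$\lambda:=\lim_{t\to\infty}\frac{U(2t)}{U(t)}=\begin{cases}1,& G\in\mathcal D(\Lambda)\cup\mathcal D(\Psi_\alpha),\\ 2^{1/\alpha},& G\in\mathcal D(\Phi_\alpha).\end{cases} \tag{6}$$

**First order asymptotics.**

**Theorem 1**

*(i) Let $G\in\mathcal D(\Lambda)$ or $G\in\mathcal D(\Psi_\alpha)$, or more generally let $U(2t)/U(t)\to1$. Then there is a sequence $k_n\to\infty$, which may depend on $G$, such that*

$$\lim_{n\to\infty}\mathcal R_n[\tau^*_{k_n};G]=0.$$

*(ii) Let $G\in\mathcal D(\Phi_\alpha)$ with $\alpha>1$, and put $\lambda=2^{1/\alpha}$. Then*

$$\liminf_{n\to\infty}\ \inf_{\tau\in\mathscr T(\mathscr X)}\mathcal R_n[\tau;G]\ \ge\ \frac{(\lambda-1)(2-\lambda)}{272\,\lambda}>0 .$$

The statement in [GZ] places no explicit restriction on $\alpha$, but its proof uses $\mathrm E_GX_{(n)}=O(U(n))$, which holds only for $\alpha>1$. Integrability excludes $\alpha<1$. It does not exclude $\alpha=1$, as the example $1-G(x)=e/(x\ln^2x)$, $x\ge e$, shows. In that case the assertion is false, so part (ii) covers every case in which it is true.

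**Proposition 4** *If $G\in\mathcal D(\Phi_1)$ has a finite mean, then $\inf_{\tau\in\mathscr T(\mathscr X)}\mathcal R_n[\tau;G]\to0$.*

**Relative regret bounds.** Fix $A,\alpha,\beta>0$ and $t_0,x_0>1$.

**Definition 1** *The class $\mathcal G_\beta(A)$ consists of the distributions $G$ with*

$$\frac{U(tx)}{U(t)}-1\le\frac{A\ln x}{(\ln t)^\beta}\qquad\text{for all }t\ge t_0,\ x\ge x_0. \tag{7}$$

*The class $\mathcal W_\alpha(A)$ consists of the distributions $G$ with $U(\infty)<\infty$ and*

$$1-\frac{U(t)}{U(\infty)}\le At^{-1/\alpha}\qquad\text{for all }t\ge t_0. \tag{8}$$

**Remark 2** The definitions in [GZ] also require membership in a domain of attraction and, for $\mathcal G_\beta(A)$, two further regularity conditions. We need none of these, and each member of their classes belongs to ours for suitable $t_0,x_0$. When taking a supremum over a class, we require $t_0$ and $x_0$ to be the same for all its members. Without this convention, (7) and (8) would not restrict $U$ on any bounded range of $t$.

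**Theorem 2** *With $k_n=\lfloor24\beta\ln\ln n\rfloor$ and $\phi_n=A(\ln\ln\ln n)/(\ln n)^\beta$,*

$$\limsup_{n\to\infty}\ \phi_n^{-1}\sup_{G\in\mathcal G_\beta(A)}\mathcal R_n[\tau^*_{k_n};G]\le1 .$$

**Theorem 3** *With $k_n=\lfloor(24/\alpha)\ln n\rfloor$ and $\varphi_n=A(\ln n/n)^{1/\alpha}$,*

$$\limsup_{n\to\infty}\ \varphi_n^{-1}\sup_{G\in\mathcal W_\alpha(A)}\mathcal R_n[\tau^*_{k_n};G]\le(48/\alpha)^{1/\alpha}.$$

**Lower bounds on the relative regret.** The following bounds hold for each $G$. They therefore also hold for the supremum over any non-empty family in the given domain, which is the form stated in [GZ].

**Theorem 4** *If $G\in\mathcal D(\Lambda)$, then*

$$\liminf_{n\to\infty}\ \frac{U(n)}{a(n)}\inf_{\tau\in\mathscr T(\mathscr X)}\mathcal R_n[\tau;G]\ge\frac{\ln2}{272}.$$

*If $G\in\mathcal D(\Psi_\alpha)$, then*

$$\liminf_{n\to\infty}\ \frac{U(\infty)}{U(\infty)-U(n)}\inf_{\tau\in\mathscr T(\mathscr X)}\mathcal R_n[\tau;G]\ge\frac{4^{-1/\alpha}-8^{-1/\alpha}}{272}.$$

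**Remark 3** The second constant is called absolute in [GZ], but it must depend on $\alpha$. Take $G(x)=1-(1-x)^\alpha$ on $[0,1]$, so that $U(n)=1-n^{-1/\alpha}$. By Kennedy & Kertz (1991), the optimal reward $v_n$ satisfies $n[1-G(v_n)]\to1+1/\alpha$. Also

$$1-\mathrm E_GX_{(n)}=\int_0^1(1-x^\alpha)^n\,\mathrm dx\sim\Gamma(1+1/\alpha)\,n^{-1/\alpha}.$$

The limit in Theorem 4 therefore equals $(1+1/\alpha)^{1/\alpha}-\Gamma(1+1/\alpha)$, which tends to $0$ as $\alpha\to\infty$.

## 4 Auxiliary Results and Proofs

### 4.1 Auxiliary results and facts

**Ranks.** The vector $(A_1,\dots,A_n)$ is a uniformly distributed permutation. Hence the probability that $j$ prescribed ranks all fall in a prescribed set of $m$ positions is

$$\binom mj\Big/\binom nj\le(m/n)^j. \tag{9}$$

**Averaged quantiles.**

**Lemma 1** *If $U(2t)/U(t)\to\lambda\in[1,2)$, then $V(n)/U(n)\to\lambda/(2-\lambda)$.*

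*Proof.* Fix $\rho\in(\lambda,2)$. For all large $n$, the ratio $U(2^jn)/U(n)$ is at most $\rho^j$ for every $j$. For fixed $j$ it tends to $\lambda^j$. By dominated convergence, $V(n)/U(n)\to\sum_{j\ge1}(\lambda/2)^j$. ∎

### 4.2 Proofs

**Proof of Proposition 1.** Put $s=n-\lfloor n/4\rfloor$ and $r=\lceil k/3\rceil$. Since $n\ge4$, we have $3/4\le s/n\le6/7$ and $r\le s$. Call the observations $X_1,\dots,X_s$ *early* and the others *late*. Let $T$ be the $r$-th largest early observation. Let $\sigma$ stop at the first late observation exceeding $T$, and at time $n$ if there is none. The ranks $R_1,\dots,R_t$ determine the ordering of $X_1,\dots,X_t$, so $\sigma\in\mathscr T(\mathscr R)$.

If one of the $r$ largest observations is late, it exceeds $T$, and therefore $X_\sigma>T$. If at least $r$ of the $k$ largest observations are early, then $T$ is among the $k$ largest. Consequently $A_\sigma\le k$ unless

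- the $r$ largest observations are all early, or
- some $k-r+1$ of the $k$ largest observations are all late.

Apply (9), with a union bound over at most $2^k$ subsets for the second event. As $r\ge k/3$ and $k-r+1>2k/3$,

$$\mathrm P\{A_{\tau_k^*}>k\}\le\mathrm P\{A_\sigma>k\}\le(6/7)^{k/3}+2^k4^{-2k/3}=(6/7)^{k/3}+(1/2)^{k/3}.$$

Each term is at most $e^{-k/20}$, because $\ln(7/6)>3/20$. ∎

**Proof of Proposition 2.** Let $u=U(n/2k)$. The number $N$ of observations exceeding $u$ is binomial with parameters $n$ and $2k/n$. By Markov's inequality,

$$\mathrm P_G\{N<k\}\le2^k\,\mathrm E_G2^{-N}=2^k(1-k/n)^n\le(2/e)^k\le e^{-k/20}.$$

If $N\ge k$ and $A_{\tau_k^*}\le k$, then $X_{\tau_k^*}>u$. By (1), this happens with probability at least $1-3e^{-k/20}$. Since the observations are non-negative, (2) follows.

For $0<y<1$, the union bound gives $\mathrm P_G\{X_{(n)}>U(n/y)\}\le y$. Thus the $(1-y)$-quantile of $X_{(n)}$ is at most $U(n/y)$, and integrating over $y$ gives the first inequality in (3). For the second, note that $U(n/y)\le U(2^jn)$ on the interval $2^{-j}\le y<2^{-j+1}$, which has length $2^{-j}$. ∎

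**Proof of Proposition 3.** Put $m=\lfloor n/2\rfloor$, so that $1/3\le m/n\le1/2$. Let

$$Y=\max_{t\le m}X_t,\qquad Z=\max_{t>m}X_t,\qquad B=\{U(2n)<Y\le U(4n)\},$$

and let $\delta$ be the numerator in (5). On $B$, either decision at time $m$ can be wrong:

- if $\tau\le m$ and $Z>U(8n)$, then $X_{(n)}-X_\tau\ge Z-Y\ge\delta$;
- if $\tau>m$ and $Z\le U(n)$, then $X_{(n)}-X_\tau\ge Y-Z\ge\delta$.

The events $B$ and $\{\tau\le m\}$ are determined by $X_1,\dots,X_m$, and $Z$ is independent of these variables. Therefore

$$\mathrm E_G[X_{(n)}-X_\tau]\ge\delta\,\mathrm P_G(B)\,\min\big\{\mathrm P_G\{Z>U(8n)\},\ \mathrm P_G\{Z\le U(n)\}\big\}.$$

The event $B$ occurs if one of the first $m$ observations lies in $(U(2n),U(4n)]$ and the other $m-1$ are at most $U(2n)$. Hence

$$\mathrm P_G(B)\ge\frac m{4n}\Big(1-\frac1{2n}\Big)^{m-1}\ge\frac1{12}\cdot\frac34=\frac1{16}.$$

Moreover,

$$\mathrm P_G\{Z>U(8n)\}\ge1-e^{-1/16}\ge\frac1{17},\qquad \mathrm P_G\{Z\le U(n)\}\ge1-\frac{n-m}n\ge\frac13.$$

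So $\mathrm E_G[X_{(n)}-X_\tau]\ge\delta/272$, and (5) follows from (3). ∎

**Proof of Theorem 1.**

(i) Here $\lambda=1$ by (6). Fix $k$, and choose $i$ with $2^i\ge2k$. Then $U(n/2^i)\le U(n/2k)\le U(n)$ and $U(n/2^i)/U(n)\to1$. Together with Lemma 1, this gives $U(n/2k)/V(n)\to1$. By (4), there are integers $n_1<n_2<\cdots$ such that

$$\mathcal R_n[\tau_k^*;G]\le4e^{-k/20}\qquad\text{for all }n\ge n_k.$$

Take $k_n=k$ for $n_k\le n<n_{k+1}$.

(ii) Here $1<\lambda<2$ by (6). After division by $U(n)$, the two differences in (5) tend to $\lambda-1$ and $\lambda^2(\lambda-1)$. By Lemma 1, $V(n)/U(n)\to\lambda/(2-\lambda)$. Substituting in (5) gives the claim. ∎

This completes the proof of the main theorem. The remaining proofs concern the rates and the boundary case.

**Proof of Theorem 2.** Write $k=k_n$ and $t=n/2k$. For all $n$ beyond a value that does not depend on $G$, we have $t\ge t_0$ and $2k\ge x_0$. Apply (7) with $x=2^{j+1}k$ and average with the weights $2^{-j}$. Since $\sum_{j\ge1}(j+1)2^{-j}=3$,

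$$\frac{V(n)}{U(t)}\le1+\frac{A\ln(8k)}{(\ln t)^\beta}.$$

By (4),

$$\mathcal R_n[\tau_k^*;G]\le\frac{A\ln(8k)}{(\ln t)^\beta}+3e^{-k/20}.$$

The right side does not depend on $G$. Its first term is $(1+o(1))\phi_n$, and its second is $O((\ln n)^{-6\beta/5})=o(\phi_n)$. ∎

**Proof of Theorem 3.** Since $V(n)\le U(\infty)$, inequalities (4) and (8) give, for all $n$ beyond a value that does not depend on $G$,

$$\mathcal R_n[\tau_{k_n}^*;G]\le A(2k_n/n)^{1/\alpha}+3e^{-k_n/20}\le(48/\alpha)^{1/\alpha}\varphi_n+O\big(n^{-6/(5\alpha)}\big).$$

The last term is $o(\varphi_n)$. ∎

**Proof of Theorem 4.** If $G\in\mathcal D(\Lambda)$, both differences in (5) are $(\ln2+o(1))\,a(n)$ by (F2), and $V(n)\sim U(n)$ by Lemma 1.

If $G\in\mathcal D(\Psi_\alpha)$, divide the two differences by $U(\infty)-U(n)$. By (F3) they tend to $1-2^{-1/\alpha}$ and $4^{-1/\alpha}-8^{-1/\alpha}$, and the second limit is the smaller. It remains to use $V(n)\le U(\infty)$. ∎

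**Proof of Proposition 4.** Fix $\varepsilon\in(0,1)$ and put

$$b=U(n/\varepsilon),\qquad I_n=\int_0^\varepsilon U(n/y)\,\mathrm dy=n\,\mathrm E_G\big[X_1\mathbf 1\{X_1>b\}\big]<\infty .$$

Let $\tau$ stop at the first observation exceeding $b$, and at time $n$ if there is none. Then

$$\mathrm E_GX_\tau\ge\sum_{t=1}^n(1-\varepsilon/n)^{t-1}\,\frac{I_n}{n}\ge(1-\varepsilon)I_n ,$$

whereas $\mathrm E_GX_{(n)}\le I_n+b$ by (3). By (F1), $U(n/y)/b\to\varepsilon/y$, so Fatou's lemma gives $I_n/b\to\infty$. Hence $\limsup_n\mathcal R_n[\tau;G]\le\varepsilon$, and $\varepsilon$ is arbitrary. ∎
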